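# Single-Server Pliable Private Information Retrieval With Side Information and a Small Probability of Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server pliable private information retrieval with unidentified side information (PPIR-USI), a user holds $k_i$ of the $\mu_i$ messages in each of $\Gamma$ classes. She wants any new message from one class, while hiding both that class and which messages she holds. With zero error, the optimal linear scheme downloads $\sum_i\min\{k_i+1,\mu_i-k_i\}$ messages. We ask how much must be downloaded if privacy remains perfect but recovery may occasionally fail. We assume long messages and uniformly random side information and demand, and let the number of classes grow. For classes of bounded size, the optimal download with vanishing error is asymptotically $\sum_i(k_i+1)(\mu_i-k_i)/\mu_i$. The saving can approach a factor of two and requires coding across classes. For identical classes, we also determine the error exponent. For a fixed error probability $\epsilon$, we give a scheme that asymptotically downloads at most $\ln(1/\epsilon)$ messages per class. It is asymptotically optimal if the user holds at most a third of every class, or if the number of messages she lacks in every class tends to infinity. Otherwise, we prove it asymptotically optimal within a factor of two. All converse bounds cover nonlinear schemes.

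**Index Terms.** Capacity, error exponent, pliable index coding, private information retrieval, side information.

## I. Introduction

A subscriber to a news or video service often wants an item she has not yet seen from a genre of her choice. Her request and her viewing history both expose her interests. An occasional failure to receive a new item is usually far less harmful than such exposure.

Pliable private information retrieval (PPIR), introduced by Obead and Kliewer [2], adapts private information retrieval (PIR) [1] to requests for a class of messages. Obead, Lin, and Rosnes [3] added side information. They showed that the zero-error linear capacity of single-server PPIR-USI is the reciprocal of

$$\sum_{i=1}^{\Gamma}\rho_i,\qquad \rho_i\triangleq\min\{k_i+1,\mu_i-k_i\},\tag{1}$$

and that it is attained by coding each class separately. Without side information the cost is $\Gamma$, so the penalty for holding side information can be arbitrarily large. Rayer, Rajput, and Rajan [4] later coded across classes for identifiable side information, again with zero error and without fully hiding the side information.

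For a single class, the problem is oblivious pliable index coding, due to Brahma and Fragouli [5]. Liu and Tuninetti [6] settled its zero-error length for arbitrary codes. It is also shown in [5] that each transmission can satisfy a constant fraction of the remaining clients, which gives logarithmic upper bounds on the length. In blind index coding [7], codes exploit the typical amount of random side information, but the demands are fixed. For classical PIR, allowing a vanishing error probability does not increase the capacity [8].

We ask two questions that, as far as we know, have not been considered. Does (1) remain the cost of PPIR-USI when a small probability of error is allowed? If not, how does the cost depend on that probability? The answer to the first question is no. Theorem 1 bounds the optimal error probability for all parameters, and yields the vanishing-error cost for many classes of bounded size. Theorem 2 determines the tradeoff at fixed error probability, for many classes, in the two regimes named in the abstract. The scheme is a single maximum distance separable (MDS) code across the classes. Most of the work is in the converse, which we reduce to counting sets of a given size in a union-closed family.

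### A. Notation

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $x^+=\max\{x,0\}$. A family of sets is *union-closed* if it contains $\emptyset$ and the union of any two of its members. A random variable $X$ *dominates* $X'$ if $\Pr[X\ge t]\ge\Pr[X'\ge t]$ for all $t$. Equivalently, the two can be coupled so that $X\ge X'$.

## II. Definitions and Problem Statement

### A. System Model

We use the model of [3]. A server stores $f$ independent messages $W^{(1)},\dots,W^{(f)}$, each uniform on $\mathbb F_q^L$. The index set $[f]$ is partitioned into classes $\mathcal M_1,\dots,\mathcal M_\Gamma$ of sizes $\mu_1,\dots,\mu_\Gamma$. Each message has a fixed label, consisting of its class and an identifier.

The user holds the messages $W^S$ and their labels. The set $S$ is uniform among the sets with exactly $k_i$ elements in each $\mathcal M_i$, where $0\le k_i\le\mu_i-1$. Her desired class $V$ is uniform on $[\Gamma]$ and independent of $S$. Put

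$$a_i=\mu_i-k_i,\qquad p_i=a_i/\mu_i,\qquad U=[f]\setminus S,\qquad U_i=U\cap\mathcal M_i .$$

Thus the sets $U_i$ of new messages are independent, and $U_i$ is a uniform $a_i$-subset of $\mathcal M_i$.

### B. Problem Statement

The user sends a query $Q$, where $(Q,V,S)$ is independent of the messages. The server returns an answer $A\in\mathbb F_q^D$ that is a function of $Q$ and $W^{[f]}$. Any randomness of the server is regarded as part of $Q$. As in [3], we require

$$\text{[Privacy]}\qquad I\big(V,S;\,Q,A,W^{[f]}\big)=0.\tag{2}$$

The decoder maps $(A,Q,V,S,W^S)$ to a label and a value. It *succeeds* if these are the label and value of a message in $U_V$. We denote the probability that it does not succeed by $P_e$. As in very pliable index coding [9], the choice of decoded message may depend on the message realizations.

**Definition 1.** A pair $(\ell,\epsilon)$ is *achievable* if there is a sequence of protocols satisfying (2) with $L\to\infty$, $\limsup D/L\le\ell$, and $\limsup P_e\le\epsilon$. We write $\epsilon^*(\ell)$ for the infimum of the achievable $\epsilon$ given $\ell$, and $\ell^*(\epsilon)$ for the infimum of the achievable $\ell$ given $\epsilon$. The *$\epsilon$-capacity* is $1/\ell^*(\epsilon)$.

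Our converse bounds hold even if the user knows $S$ and the structure of the database. In our scheme she needs only the labels of her own messages, so her side information may be unidentified.

## III. Main Results: PPIR-USI With Errors

Let $\xi_1,\dots,\xi_\Gamma$ be independent, where $\xi_i$ is the size of the intersection of $[k_i+1]$ with a uniform $a_i$-subset of $[\mu_i]$. Then $\xi_i$ is at least $1$, its largest possible value is $\rho_i$, and its mean is

$$\bar\rho_i=\frac{(k_i+1)(\mu_i-k_i)}{\mu_i}.$$

Put $\Xi=\sum_i\xi_i$ and $B=\max_i\binom{\mu_i-1}{k_i}$.

**Theorem 1.** *For all parameters and every $\ell\ge0$,*

$$\frac{\mathbb E(\Xi-\ell)^+}{\Gamma B}\;\le\;\epsilon^*(\ell)\;\le\;\Pr[\Xi>\ell].\tag{3}$$

**Corollary 1.** *Let $\Gamma\to\infty$ with bounded class sizes. Then the optimal download with vanishing error is asymptotically $\sum_i\bar\rho_i$. Precisely, for every fixed $\delta\in(0,1)$,*

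$$\epsilon^*\Big((1+\delta)\sum_i\bar\rho_i\Big)\to0,\qquad \epsilon^*\Big((1-\delta)\sum_i\bar\rho_i\Big)\ge\frac{\delta}{B}.$$

*If all classes have the same fixed parameters and $\bar\rho_1<c<\rho_1$, then*

$$\lim_{\Gamma\to\infty}-\frac1\Gamma\ln\epsilon^*(c\Gamma)=\sup_{\theta\ge0}\big(\theta c-\ln\mathbb Ee^{\theta\xi_1}\big).\tag{4}$$

**Remark 1.** The gain over (1) in class $i$ is $\rho_i/\bar\rho_i=\mu_i/\max\{k_i+1,\mu_i-k_i\}$. It exceeds $1$ unless $k_i\in\{0,\mu_i-1\}$, and equals $2-1/(k_i+1)$ when $\mu_i=2k_i+1$. For example, with $\mu_i=3$ and $k_i=1$, the cost per class falls from $2$ to $4/3$.

**Remark 2.** The gain requires coding across classes. Suppose class $i$ is encoded on its own with normalized length $\ell_i$. Theorem 1 with $\Gamma=1$ shows that its error probability is at least $(\rho_i-\ell_i)^+\Pr[\xi_i=\rho_i]/B$. For bounded class sizes, vanishing error then forces $\sum_i\ell_i\ge\sum_i\rho_i-o(\Gamma)$.

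We next consider a fixed error probability. The probability that the user already holds $j$ given messages of class $i$ is

$$\psi_i(j)=\binom{k_i}{j}\Big/\binom{\mu_i}{j}=\binom{\mu_i-j}{a_i}\Big/\binom{\mu_i}{a_i},\qquad 0\le j\le\mu_i .$$

Extend $\psi_i$ to $[0,\infty)$ by linear interpolation, with value $0$ beyond $\mu_i$. The decrements $\binom{\mu_i-j-1}{a_i-1}/\binom{\mu_i}{a_i}$ are nonincreasing, so $\psi_i$ is convex. Moreover,

$$\psi_i(j+1)=\Big(1-\frac{a_i}{\mu_i-j}\Big)\psi_i(j),\qquad 0\le j\le k_i.\tag{5}$$

For $\epsilon\ge0$, define

$$\Lambda(\epsilon)=\min\Big\{\sum_ip_ix_i\;:\;x_i\ge0,\ \ \frac1\Gamma\sum_i\psi_i(x_i)\le\epsilon\Big\}.\tag{6}$$

In particular, $\Lambda(0)=\sum_i\bar\rho_i$. Let $a_{\min}=\min_ia_i$.

**Theorem 2.** *For all parameters, $\epsilon\ge0$, and $\delta>0$,*

$$\ell^*(\epsilon+\delta)\le\Lambda(\epsilon)+1+\sqrt{(\Lambda(\epsilon)+1)/\delta}.\tag{7}$$

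*Conversely:*

*(a) If $k_i\le\mu_i/3$ for all $i$, then $\ell^*(\epsilon)\ge\Lambda(\epsilon)$.*

*(b) For all parameters and every $b\in[a_{\min}]$, $\;\ell^*(\epsilon)\ge(1-b/a_{\min})\,\Lambda(\epsilon+2^{-b})$.*

*(c) For all parameters, $\ell^*(\epsilon)\ge\Lambda(\epsilon)/2$.*

**Corollary 2.** *Fix $\epsilon\in(0,1)$. Then $(1-\epsilon)\Gamma\le\Lambda(\epsilon)\le\Gamma\ln(1/\epsilon)$, and $\ell^*(\epsilon)\le(1+o(1))\Lambda(\epsilon)$ as $\Gamma\to\infty$. If, in addition, $k_i\le\mu_i/3$ for all $i$ or $a_{\min}\to\infty$, then*

$$\ell^*(\epsilon)=(1+o(1))\,\Lambda(\epsilon).$$

The converse bounds are proved in Section IV, achievability in Section V, and the corollaries in Appendix D.

**Remark 3.** For identical classes with parameters $(\mu,k)$, convexity shows that the graph of $\Lambda(\epsilon)/\Gamma$ on $[0,1]$ is the polygonal line through

$$\Big(\tbinom kj\big/\tbinom\mu j,\ \ j\,\tfrac{\mu-k}{\mu}\Big),\qquad j=0,\dots,k+1 .$$

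For example, if $\mu=2k$ and there are many classes, about $10$ messages per class suffice for $\epsilon=2^{-20}$, however large $k$ is. The zero-error cost is $k$ per class.

**Remark 4.** We have not proved (a) for all parameters. For identical classes and $\epsilon\le1/\binom\mu k$, it holds without any restriction on $k$, because (3) gives $\ell^*(\epsilon)\ge\Lambda(0)-\Gamma B\epsilon=\Lambda(\epsilon)$. For larger $\epsilon$ and bounded classes with $k>\mu/3$, our bounds leave an asymptotic gap of at most a factor of two.

## IV. Converse Proofs of Theorems 1 and 2

As in [3], [10], privacy forces a single answer to serve all potential users. We describe such an answer by the sets of messages on which decoding can get stuck.

**Definition 2.** Let $\mathscr Z$ be a union-closed family. A set is *free* for $\mathscr Z$ if it contains no nonempty member of $\mathscr Z$.

Free sets play the role of acyclic sets in index coding [11].

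**Lemma 1.** *If $(\ell,\epsilon)$ is achievable, then there is a union-closed family $\mathscr Z$ on $[f]$ whose free sets all have size at most $\ell$, and such that*

$$\Pr\big[\,U_V\subseteq Z\subseteq U\text{ for some }Z\in\mathscr Z\,\big]\le\epsilon .$$

The proof is in Appendix A. The next two lemmas concern a single class, so we drop the class index. In both, $\mathscr Z$ is a union-closed family on $[\mu]$ with exactly $N$ members of size $a=\mu-k\ge1$, and $\pi=N/\binom\mu a$. Both say that a random set has a large free subset when $N$ is small.

**Lemma 2.** *Let $U$ be a uniform $a$-subset of $[\mu]$, and let $j=(k+1-N)^+$. There is a randomized choice of a free set $G\subseteq U$ such that $|G|$ dominates $|U\cap[j]|$.*

**Lemma 3.** *Let $0\le r\le a-1$ be an integer and $h=\min\{k,r\}$. Put $\eta=0$ if $2h\le a$, and $\eta=2^{-(a-h+1)}$ otherwise. Let $T$ be a uniform $(r+1)$-subset of $[\mu]$. There is a choice of a free set $G\subseteq T$ such that*

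$$\pi+\eta\;\ge\;\psi\Big(\frac{\mu}{r+1}\,\mathbb E|G|\Big).$$

These lemmas are proved in Appendices B and C.

Fix an achievable pair $(\ell,\epsilon)$ and the family $\mathscr Z$ of Lemma 1. We build a random free set one class at a time, starting from $I_0=\emptyset$. Before step $i$, we have a free set $I_{i-1}\subseteq U_1\cup\dots\cup U_{i-1}$, and $U_i$ is independent of all earlier steps. Define the union-closed family

$$\mathscr Z_i=\{Z\cap\mathcal M_i\;:\;Z\in\mathscr Z,\ Z\subseteq I_{i-1}\cup\mathcal M_i\}.$$

Let $N_i$ be its number of members of size $a_i$, and let $\pi_i=N_i/\binom{\mu_i}{a_i}$. In step $i$, we choose a set $G_i\subseteq U_i$ that is free for $\mathscr Z_i$, and put $I_i=I_{i-1}\cup G_i$.

The set $I_i$ is free for $\mathscr Z$. Indeed, suppose $Z\in\mathscr Z$ and $Z\subseteq I_i$. Then $Z\cap\mathcal M_i$ is a member of $\mathscr Z_i$ inside $G_i$, so it is empty. Hence $Z\subseteq I_{i-1}$, and $Z$ is empty.

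Given the earlier steps, $U_i\in\mathscr Z_i$ with probability $\pi_i$. In that event, some $Z\in\mathscr Z$ satisfies $U_i\subseteq Z\subseteq I_{i-1}\cup U_i\subseteq U$. Lemma 1 therefore gives

$$\sum_i|G_i|\le\ell\ \text{ always},\qquad \frac1\Gamma\sum_i\mathbb E\pi_i\le\epsilon .\tag{8}$$

**Converse Proof of Theorem 1:** Choose $G_i$ by applying Lemma 2 to $\mathscr Z_i$, and put $j_i=(k_i+1-N_i)^+$. By domination, step $i$ can also generate an $a_i$-subset $U_i'$ of $[\mu_i]$ that is uniform given the earlier steps and satisfies $|U_i'\cap[j_i]|\le|G_i|$. The variables $\xi_i=|U_i'\cap[k_i+1]|$ are then independent and distributed as in Section III.

Let $\zeta_i=\xi_i-|U_i'\cap[j_i]|\ge0$. Given the earlier steps, its mean is at most $p_iN_i=\binom{\mu_i-1}{k_i}\pi_i\le B\pi_i$. By (8), $(\Xi-\ell)^+\le\sum_i\zeta_i$. Taking expectations gives $\mathbb E(\Xi-\ell)^+\le\Gamma B\epsilon$. ∎

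**Converse Proof of Theorem 2:** Fix integers $0\le r_i\le a_i-1$, and let $\eta_i$ be the corresponding constants of Lemma 3. Let $T_i$ be a uniform $(r_i+1)$-subset of $U_i$. It is also a uniform $(r_i+1)$-subset of $\mathcal M_i$. Choose $G_i\subseteq T_i$ by applying Lemma 3 to $\mathscr Z_i$, and put $x_i=\frac{\mu_i}{r_i+1}\mathbb E|G_i|$.

Averaging over the earlier steps and using convexity gives $\psi_i(x_i)\le\mathbb E\pi_i+\eta_i$. By (6) and (8),

$$\ell\;\ge\;\sum_i\frac{r_i+1}{a_i}\,p_ix_i\;\ge\;\Big(\min_i\frac{r_i+1}{a_i}\Big)\,\Lambda\big(\epsilon+\max_i\eta_i\big).$$

For (a), take $r_i=a_i-1$. Since $2k_i\le a_i$, we have $\eta_i=0$. For (b), take $r_i=a_i-b$, so that $\eta_i\le2^{-b}$. For (c), take $r_i=\lfloor a_i/2\rfloor$, so that $\eta_i=0$. ∎

## V. Achievability of Theorems 1 and 2

Fix integers $\ell\ge0$ and $0\le j_i\le k_i+1$. Take $L$ with $q^L>f$, and identify $\mathbb F_q^L$ with $\mathbb F_{q^L}$.

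**Cross-Class Scheme:** The query is $(k_1,\dots,k_\Gamma)$. The server selects a set $C$ of *candidates*, with $j_i$ from class $i$, and sends:

- the list of the labels of the candidates;
- the $\ell$ sums $\sum_{m\in C}\alpha_m^{\,t}W^{(m)}$, $0\le t<\ell$, where the $\alpha_m\in\mathbb F_{q^L}$ are distinct nonzero elements determined by position in the list.

**Lemma 4.** *The scheme satisfies (2), has $D/L\to\ell$, and has*

$$P_e\le\frac1\Gamma\sum_i\psi_i(j_i)+\Pr\big[|U\cap C|>\ell\big].$$

*Proof.* **Recovery:** The user recognizes the candidates she holds by their labels and subtracts them from the sums. If at most $\ell$ candidates remain, she finds all of them by solving a Vandermonde system. She then fails only if she already held every candidate of class $V$. Given $V=i$, the probability that she held them all is $\psi_i(j_i)$.

**Privacy:** The query and the answer do not depend on $(V,S)$.

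**Download:** The length of the list does not depend on $L$. ∎

For Theorem 1, take $j_i=k_i+1$ and send $\lfloor\ell\rfloor$ sums. Then $\psi_i(j_i)=0$, and $|U\cap C|$ is distributed as $\Xi$.

For Theorem 2, restrict (6) to a unit cube with integer vertices that lies in $\prod_i[0,k_i+1]$ and contains a minimizer. There it is a linear program with one constraint besides those of the cube. Hence some minimizer has at most one noninteger coordinate. Round this coordinate up to obtain integers $j_i$ with

$$\frac1\Gamma\sum_i\psi_i(j_i)\le\epsilon,\qquad \lambda\triangleq\sum_ip_ij_i\le\Lambda(\epsilon)+1 .$$

The variable $|U\cap C|$ is a sum of independent hypergeometric variables, with mean $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality, it exceeds $\lfloor\lambda+\sqrt{\lambda/\delta}\rfloor$ with probability at most $\delta$. This proves (7).

## VI. Conclusion

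The zero-error cost of PPIR-USI is the largest possible number of unknown candidates, when $k_i+1$ candidates are taken from each class. With many classes of bounded size and vanishing error, the cost is their average number. At a fixed error probability, the cost per class is bounded regardless of how much side information the user holds. It remains open whether the restriction $k_i\le\mu_i/3$ can be removed from Theorem 2(a).

## Appendix A: Proof of Lemma 1

Fix a protocol. Each value of $(Q,W^{[f]})$ determines a *pattern* $\sigma$, which is a function on the pairs $(v,\mathcal S)$ of a class and an admissible side information set. We put $\sigma(v,\mathcal S)=m$ if the decoder for $(v,\mathcal S)$ succeeds and outputs message $m$, and $\sigma(v,\mathcal S)=\bot$ if it fails. Let $\operatorname{err}(\sigma)$ be the fraction of pairs mapped to $\bot$. By (2), $(V,S)$ is independent of $(Q,W^{[f]})$, so

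$$P_e=\mathbb E\operatorname{err}(\sigma).\tag{9}$$

For a pattern $\sigma$, define

$$\mathscr Z_\sigma=\{Z\subseteq[f]\;:\;\sigma(v,\mathcal S)\notin Z\text{ for all }(v,\mathcal S)\text{ with }\mathcal S\cap Z=\emptyset\}.$$

This family is union-closed. If a member $Z$ satisfies $\mathcal M_v\setminus\mathcal S\subseteq Z\subseteq[f]\setminus\mathcal S$, then $\sigma(v,\mathcal S)=\bot$. Hence the probability in Lemma 1, evaluated for $\mathscr Z_\sigma$, is at most $\operatorname{err}(\sigma)$.

Let $I$ be free for $\mathscr Z_\sigma$, and fix the query. Suppose two database realizations both have pattern $\sigma$, produce the same answer, and agree outside $I$. Let $Z\subseteq I$ be the set of indices where they differ. If $\mathcal S\cap Z=\emptyset$, the decoder for $(v,\mathcal S)$ has the same input under both realizations. A message that it decodes correctly under both cannot lie in $Z$. Thus $Z\in\mathscr Z_\sigma$, so $Z=\emptyset$ and the realizations coincide.

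It follows that, for each query, at most $q^{D+(f-|I|)L}$ realizations have pattern $\sigma$. The probability of $\sigma$ is therefore at most $q^{D-|I|L}$. Along the sequence of protocols in Definition 1, this tends to $0$ if $|I|>\ell$.

The number of patterns is finite and does not depend on $L$. So, with probability tending to $1$, the family $\mathscr Z_\sigma$ has no free set of size greater than $\ell$. By (9), some pattern with this property has $\operatorname{err}(\sigma)\le\epsilon$. Take $\mathscr Z=\mathscr Z_\sigma$. ∎

## Appendix B: Proof of Lemma 2

We use a combinatorial lemma of Liu and Tuninetti, and include its short proof.

**Claim 1 ([6]).** *For any subsets $F_1,\dots,F_{s+1}$ of an $s$-element set, there is a nonempty $P\subseteq[s+1]$ with $|\bigcap_{g\in P}F_g|=|P|-1$.*

*Proof.* We use induction on $s$. If some $F_g$ is empty, take $P=\{g\}$. This covers $s=0$.

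Otherwise, let $c_x$ be the number of indices $g$ with $x\in F_g$. Summing over the pairs $(g,x)$ with $x\in F_g$ gives $\sum1/|F_g|=s+1$ and $\sum1/c_x\le s$. So some such pair has $c_x>|F_g|$. Choose $|F_g|$ indices $g'\ne g$ with $x\in F_{g'}$. Apply the induction hypothesis to the subsets $(F_{g'}\cap F_g)\setminus\{x\}$ of $F_g\setminus\{x\}$, obtaining $P'$. Then $P=P'\cup\{g\}$ works. ∎

For a free set $I$, let $Y(I)$ be the set of $y\notin I$ such that $I\cup\{y\}$ is not free.

**Claim 2.** *If $I$ is free and $|I|\le a-1$, then $|Y(I)|\le a-1+N$.*

*Proof.* Suppose $|Y(I)|\ge a+N$. For each member of $\mathscr Z$ of size $a$ that meets $Y(I)$, mark one of its elements in $Y(I)$. There remain $a$ unmarked elements $y_1,\dots,y_a\in Y(I)$. Choose $Z_g\in\mathscr Z$ with $y_g\in Z_g\subseteq I\cup\{y_g\}$.

Pad $I$ with dummy elements outside $[\mu]$ to a set $I'$ of size $a-1$. Apply Claim 1 to the sets $F_g=I'\setminus Z_g$. The member $\bigcup_{g\in P}Z_g$ of $\mathscr Z$ has size

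$$|P|+(a-1)-(|P|-1)=a .$$

It meets $Y(I)$, but only in unmarked elements. This is a contradiction. ∎

Now draw the elements of $U$ one at a time, uniformly without replacement. Accept an element if the accepted set stays free, and reject it otherwise. Let $G$ be the final accepted set, and let $\nu_t$ be the number of rejections in the first $t$ draws. Put $u=\mu-j=\min\{\mu,a-1+N\}$.

After $t<a$ draws, the accepted set $I$ has size at most $a-1$, and every rejected element lies in $Y(I)$. By Claim 2, the next draw is rejected with conditional probability at most $(u-\nu_t)/(\mu-t)$.

Let $\nu'_t$ count the elements outside $[j]$ among $t$ draws without replacement in a second experiment. It increases with conditional probability exactly $(u-\nu'_t)/(\mu-t)$. Couple the two processes so that, whenever $\nu_t=\nu'_t$, an increase of $\nu$ forces an increase of $\nu'$. Both move in unit steps, so $\nu_t\le\nu'_t$ throughout. Hence $|G|=a-\nu_a\ge a-\nu'_a$, and $a-\nu'_a$ is distributed as $|U\cap[j]|$. ∎

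## Appendix C: Proof of Lemma 3

For $R\subseteq[\mu]$, define a free set $G(R)\subseteq R$ by scanning $e=1,\dots,\mu$. Call $e$ *open* if $(G(R)\cap[e-1])\cup\{e\}$ is free. Put $e$ in $G(R)$ if and only if it is open and belongs to $R$. Let $X(R)$ be the set of all open elements, including those outside $R$. Whether $e$ is open depends only on $R\cap[e-1]$. The elements that are not open are analogous to the externally active elements of matroid theory [12].

We prove the lemma with $G=G(T)$. From now on, $R$ is a uniform $r$-subset of $[\mu-1]$.

*1) Expected number of open elements.* Given $e\in T$, the set $T\cap[e-1]$ has the same distribution as $R\cap[e-1]$. Therefore

$$\mathbb E|G(T)|=\sum_{e=1}^{\mu}\Pr[e\in T]\,\Pr[e\in X(R)]=\frac{r+1}{\mu}\,\mathbb E|X(R)|.\tag{10}$$

*2) A weighted count of the members of size $a$.* For $0\le s\le r$, let $w(s)=\binom{\mu-1}{s}/\binom rs$, and define

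$$\Omega(R)=\sum_{Z\in\mathscr Z:\ |Z|=a,\ G(Z)\subseteq R}w(|G(Z)|).$$

A fixed set of size $s\le r$ lies in $R$ with probability at most $1/w(s)$, and a larger set never does. Hence

$$\mathbb E\,\Omega(R)\le N.\tag{11}$$

**Claim 3.** *If $|G(R)|\le a-h$, then $\Omega(R)\ge\binom{\mu-|X(R)|}{a}$.*

*Proof.* Write $I=G(R)$ and $Y=[\mu]\setminus X(R)$. We may assume $|Y|\ge a$. Then $|I|\le|X(R)|\le k$ and $|I|\le r$, so $|I|\le h$.

For each $y\in Y$, choose $Z_y\in\mathscr Z$ with $y\in Z_y\subseteq(I\cap[y-1])\cup\{y\}$. For $P\subseteq Y$, put

$$Z_P=\bigcup_{y\in P}Z_y\in\mathscr Z,\qquad K(P)=Z_P\cap I .$$

Then $Z_P$ is the disjoint union of $P$ and $K(P)$. Since $Z_P\cap Y=P$, distinct sets $P$ give distinct members $Z_P$.

We have $G(Z_P)=K(P)$, by induction along the scan of $Z_P$. An element of $K(P)$ is accepted because subsets of $I$ are free. An element $y\in P$ is rejected because all of $Z_y\setminus\{y\}$ has already been accepted.

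Call $P$ *good* if $|P|+|K(P)|=a$. Since $K(P)\subseteq I\subseteq R$,

$$\Omega(R)\ge\sum_{P\text{ good}}w(|K(P)|).\tag{12}$$

Take any $a$-subset $Y'$ of $Y$, and let $s=|K(Y')|$. Since $s\le|I|$, we have

$$s\le h\le a-s.\tag{13}$$

For each element of $K(Y')$, mark one $y\in Y'$ whose set $Z_y$ contains it. At most $s$ elements are marked. Deleting any $s$ unmarked elements from $Y'$ leaves a set $P$ with $K(P)=K(Y')$, and this $P$ is good. So $Y'$ yields at least $\binom{a-s}{s}\ge1$ good sets with $|K(P)|=s$.

Conversely, such a good set has size $a-s$. It lies in exactly $\binom{|Y|-a+s}{s}$ of the $a$-subsets of $Y$. This number is at most $\binom ks$, because $|Y|+s\le\mu$.

Let each $Y'$ split one unit of weight equally among the good sets it yields. The total weight is $\binom{|Y|}{a}$. If a good set $P$ receives any weight, then $s=|K(P)|$ satisfies (13), and $P$ receives at most $\binom ks/\binom{a-s}{s}$. By (13) and $\max\{k,r\}\le\mu-1$,

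$$\binom ks\binom rs\le\binom hs\binom{\mu-1}{s}\le\binom{a-s}{s}\binom{\mu-1}{s}.$$

So $P$ receives at most $w(s)$. The claim now follows from (12). ∎

Dividing by $\binom\mu a$ and using (11), we obtain

$$\pi\ge\mathbb E\big[\psi(|X(R)|)\,\mathbf 1\{|G(R)|\le a-h\}\big].\tag{14}$$

*3) The omitted event.* We show that

$$\mathbb E\big[\psi(|X(R)|)\,\mathbf 1\{|G(R)|>a-h\}\big]\le\eta.\tag{15}$$

If $\psi(|X(R)|)>0$, then $|X(R)|\le k$, and so $|G(R)|\le h$. This proves (15) when $2h\le a$.

For the other case, run the scan and reveal whether $e\in R$ only when $e$ is open. The information revealed so far determines the next open element. Suppose $t\le k$ elements have been tested and the next open element is $e$. If $e=\mu$, it is not in $R$. Otherwise, the unrevealed part of $R$ is a uniform subset, of size at most $r$, of the $\mu-1-t$ untested elements of $[\mu-1]$. So $e\in R$ with conditional probability at most

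$$\frac{a-1}{\mu-1-t}\le\frac{a}{\mu-t}.$$

Let $d_t$ be the number of elements of $R$ among the first $t$ tested. By (5), this test multiplies $2^{d_t}\psi(t)$ by a factor whose conditional mean is at most

$$\Big(1+\frac a{\mu-t}\Big)\Big(1-\frac a{\mu-t}\Big)\le1 .$$

For $t>k$, the quantity $2^{d_t}\psi(t)$ is zero. It is therefore a supermartingale starting at $1$, and at the end of the scan $\mathbb E[2^{|G(R)|}\psi(|X(R)|)]\le1$. This gives (15).

Finally, (14), (15), convexity, and (10) give

$$\pi+\eta\;\ge\;\mathbb E\,\psi(|X(R)|)\;\ge\;\psi\big(\mathbb E|X(R)|\big)=\psi\Big(\frac{\mu}{r+1}\,\mathbb E|G(T)|\Big).\qquad∎$$

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1.* We have $\mathbb E\Xi=\sum_i\bar\rho_i\ge\Gamma$ and $\operatorname{Var}\Xi\le\mathbb E\Xi$. The first assertion follows from (3) and Chebyshev's inequality. The second follows from (3) and $\mathbb E(\Xi-\ell)^+\ge\mathbb E\Xi-\ell$.

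For identical classes, (3) gives

$$\frac{\Pr[\Xi\ge c\Gamma+1]}{\Gamma B}\le\epsilon^*(c\Gamma)\le\Pr[\Xi\ge c\Gamma].$$

By Cramér's theorem [13], for $\bar\rho_1<c<\rho_1$ the quantity $-\Gamma^{-1}\ln\Pr[\Xi\ge c\Gamma]$ converges to the right side of (4). That limit is continuous in $c$ on this interval, so both bounds have the same exponent. ∎

*Corollary 2.* Convexity gives $\psi_i(x)\ge1-p_ix$, so $\Lambda(\epsilon)\ge(1-\epsilon)\Gamma$. By (5), $\psi_i'\le-p_i\psi_i$ between consecutive integers. Hence $\psi_i(x+y)\le e^{-p_iy}\psi_i(x)$ for $y\ge0$. Increasing each $x_i$ in (6) by $p_i^{-1}\ln(\epsilon_2/\epsilon_1)$ shows that

$$\Lambda(\epsilon_1)\le\Lambda(\epsilon_2)+\Gamma\ln(\epsilon_2/\epsilon_1),\qquad 0<\epsilon_1\le\epsilon_2.\tag{16}$$

Since $\Lambda(1)=0$, we get $\Lambda(\epsilon)\le\Gamma\ln(1/\epsilon)$.

Apply (7) with $\delta=\Gamma^{-1/2}$ and with $\epsilon-\delta$ in place of $\epsilon$. By (16), $\ell^*(\epsilon)\le\Lambda(\epsilon)+O(\Gamma^{3/4})$, where the constant depends only on $\epsilon$. The matching lower bound is Theorem 2(a) in the first regime. In the second regime, it follows from Theorem 2(b) with $b=\lfloor\sqrt{a_{\min}}\rfloor$, together with (16). ∎
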